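# Strategic Stability and Robust Implementation without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential implementation of a non-monotone social choice function is known to break down under small information perturbations. We show that implementation by strategic stability need not. In finite environments with lotteries and quasilinear transfers, we require that every equilibrium component containing a Kohlberg–Mertens stable (or fully stable) set yield the desired outcome, exactly under the prior and approximately under all nearby information structures. Suppose that there are at least three players, that one of them has no private information and no allocative externalities with the rest, and that the others' types are distinguishable. Then a finite mechanism robustly implements any strictly incentive compatible social choice function under full stability. If that one player's preferences vary richly enough with the state, the same holds under stability, and hence for all Mertens-stable sets. With complete information, private goods and at least three players, we characterize the one-to-one social choice functions that are robustly implementable under stability. With private values and a full-support prior, a strictly incentive compatible function that is robustly implementable under stability must still be Bayesian monotone.

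## 1 Introduction

Equilibrium refinements allow a designer to implement social choice functions that violate Maskin or Bayesian monotonicity. A series of results has shown that this gain disappears once the players' information is slightly misspecified. Chung and Ely (2003) show this for undominated Nash equilibrium, Aghion et al. (2012) for subgame-perfect equilibrium, and Ball, Fudenberg and Morris (2026) for sequential equilibrium under incomplete information. These results suggest that robustness requires monotonicity whatever the refinement. Ball, Fudenberg and Morris close by asking about other refinements, among them the strategic stability of Kohlberg and Mertens (1986).

We show that under strategic stability, robustness does not require monotonicity. We use the information structures of Ball, Fudenberg and Morris, in which signals may be arbitrarily correlated and players may be unsure of their own payoffs. Mechanisms are finite and may use lotteries and transfers. We consider both *stability*, which tests a set of equilibria against all small trembles, and *full stability*, which tests it against all small polyhedral restrictions of the strategy sets. Every equilibrium, pure or mixed, in a component that passes the test must be nearly correct.

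Our main result, Theorem 1, assumes that one of at least three players can act as an *auditor*. An auditor has no private information, and there are no allocative externalities between him and the others. An outsider who cares only about money will do. If the other players' types are distinguishable, then every strictly incentive compatible social choice function is robustly implementable under full stability. The mechanism is static, its transfers are arbitrarily small, and implementation is exact under the prior. If the auditor's preferences over his own allocation vary richly enough with the state, the conclusion also holds under stability.

The intuition is as follows. A sequential equilibrium needs only one supporting sequence of trembles, so adding rare types makes bad equilibria easier to support. A stable set must survive every tremble. It is therefore enough that, in each information structure, some tremble neutralizes the rare types. We give the auditor a costless switch without which his audits have no effect, and we choose a tremble under which only types with ordinary beliefs turn it on. Side bets then magnify any vanishingly small audit probability whenever audits uncover lies. The bad equilibria still exist, but none survives this tremble.

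Two further results locate the limits of this argument. Theorem 2 concerns complete information, private goods and at least three players, with states that differ in preferences. There, full stability robustly implements every social choice function. Stability robustly implements a one-to-one function if and only if it satisfies a new condition, *stable monotonicity*. The condition is Maskin monotonicity on product domains of preferences, and it can be vacuous when preferences move together. Theorem 3 shows that with private values and a full-support prior, Bayesian monotonicity remains necessary under stability for strictly incentive compatible functions.

Section 2 gives an example, and Sections 3 and 4 set up the model. Section 5 states the main result, and Section 6 states the characterization and the necessity result. Section 7 discusses limitations. Proofs are in Appendix A.

### 1.1 Related literature

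Monotonicity is necessary for Nash implementation (Maskin, 1999) and for Bayes–Nash implementation (Jackson, 1991). Moore and Repullo (1988), Palfrey and Srivastava (1991), Sjöström (1993) and Abreu and Matsushima (1994) avoid it by refining equilibrium. The fragility results above descend from Fudenberg, Kreps and Levine (1988). Oury and Tercieux (2012) derive monotonicity from robustness to interim perturbations.

Earlier positive results for non-monotone functions relax the problem in other ways. Chen, Holden, Kunimoto, Sun and Wilkening (2023) and Chen, Kunimoto and Sun (2023) restrict attention to perturbations in which players know, or are best informed about, their own payoffs. Kunimoto (2013) studies virtual implementation, and Kartik, Tercieux and Holden (2014) assume a preference for honesty. The general results of Pei and Strulovici (2024) ask only that some equilibrium be nearly correct. Battigalli and Catonini (2026) show that implementation under forward-induction reasoning is robust to beliefs about others' types. We know of no earlier result on the robustness of implementation in stable sets.

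We borrow several tools. Preference tests, and the fine on the first player to lie in a sequence of reports, are due to Abreu and Matsushima (1992a,b). The challenges and fines in Theorem 2 resemble those of Chen, Kunimoto, Sun and Xiong (2022). Our side bets are relatives of the gadgets that copy mixed strategies in Daskalakis, Goldberg and Papadimitriou (2009). Our necessity proof builds on the information structures of Aghion et al. (2012) and Ball, Fudenberg and Morris (2026). It also uses Matsushima's (1993) observation that transfers expose deceptions which change the distribution of reports.

## 2 Motivating example

We add a third party, who cares only about money, to the Hart–Moore example in Aghion et al. (2012). A buyer values a seller's good at 10 in state $L$ and at 14 in state $H$. All three players observe the state. The designer wants trade at a price equal to the buyer's value. She may withhold the good and need not balance the budget. She can also assign the seller a side task that nobody else cares about, at a cost to him of $c_L$ or $c_H\ge c_L$. The desired outcomes never use the task.

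Any outcome that a player ranks below trade at 10 in state $L$ is still ranked below it in state $H$. Maskin monotonicity therefore fails. The table shows whether robust implementation is possible. Its first row is due to Aghion et al. (2012), and the others follow from Theorem 2.

| Solution concept | $c_H=c_L$ | $c_H>c_L$ |
|---|---|---|
| Pure sequential equilibrium | no | no |
| Stable components | no | yes |
| Fully stable components | yes | yes |

Here is an informal account of why an unused task matters. Suppose everyone reports $L$ in state $H$. The seller can audit the buyer by making her choose from a menu that reveals her value. The audit fails if she attributes it to a rare type of seller who knows that the state is really $L$. To defeat this inference, a tremble must treat that type differently from the ordinary one.

If $c_H=c_L$, the two types can have identical incentives, and no tremble by the other players separates them. If $c_H>c_L$, a tremble that occasionally offers the seller the task does separate them. Full stability allows perturbations that act on each type directly, so it needs no task.

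## 3 Implementation setting

**Environment.** There is a finite set $I$ of at least two players. Player $i$ observes a payoff type in a finite set $\Theta_i$. The prior $\pi$ is strictly positive on a set of states $\Theta\subseteq\prod_i\Theta_i$, in which every payoff type occurs.

The *cells* are the minimal common-knowledge events. They form the finest partition of $\Theta$ that keeps together any two states with a common coordinate. For a cell $k$, let $\Theta_i^k$ be the payoff types that occur in it, and let $\pi^k=\pi(\cdot\mid k)$. The prior has *full support* if $\Theta=\prod_i\Theta_i$, in which case there is one cell. There is *complete information* if every cell is a single state.

The set $A$ of decisions is finite. An *outcome* is a finitely supported lottery over pairs $(a,p)\in A\times\mathbf R^I$, and player $i$ maximizes the expectation of $u_i(a,\theta)+p_i$. We identify $a$ with $(a,0)$ and normalize $\sum_a u_i(a,\theta)=0$. Write $u_i(\theta)$ for the vector $u_i(\cdot,\theta)$, and $u(\theta)$ for the profile of these vectors.

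**Social choices.** A social choice function (SCF) is a map $f\colon\Theta\to A$. Any payments it prescribes are part of the decision. Let $N$ be a set of players whose payoff types determine the state. We call $f$ *strictly incentive compatible for $N$* if it extends to $\prod_{i\in N}\Theta_i$ so that truth-telling is a strict Bayes–Nash equilibrium of the direct mechanism in which only $N$ reports. By default $N=I$.

Suppose the prior has full support. A *deception* is a profile $\alpha$ of maps $\alpha_i\colon\Theta_i\to\Theta_i$. Following Jackson (1991), $f$ is *Bayesian monotone* if, whenever $f\circ\alpha\ne f$, there are a player $i$ and a map $h$ from $\Theta_{-i}$ to outcomes with two properties. Every payoff type of $i$ weakly prefers $f$ to $h$, and some payoff type of $i$ strictly prefers $h\circ\alpha$ to $f\circ\alpha$.

**Auditors.**

**Definition 1.** Player $j$ is an *auditor* if $\theta_j$ is constant on each cell and $A=A_j\times A_{-j}$, where $u_j$ depends on the decision only through $a_j$, and all other utilities only through $a_{-j}$. Let $W_j\subseteq\mathbf R^\Theta$ be the span of the constants and the functions $u_j(a_j,\cdot)$. The auditor has a *full stake* if $W_j=\mathbf R^\Theta$.

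A full stake is generic when $|A_j|\ge|\Theta|$. The environment has *private goods* if $A=\prod_iA_i$ and each $u_i$ depends on the decision only through $a_i$. With private goods and complete information, every player is an auditor.

**Distinguishable types.** Suppose player $0$ is an auditor, and call $N=I\setminus\{0\}$ the *agents*. For each agent $i$, let $\mathcal P_i^0$ be the trivial partition of $\Theta_i$. Given the partitions $\mathcal P^{m-1}_j$, let the vector $v_i^m(\theta_i)$ have coordinates
$$
v(P)=\pi(P\mid\theta_i),\qquad v(P,a)=\sum_{\theta:\ \theta_{N\setminus i}\in P}\pi(\theta\mid\theta_i)\,u_i(a,\theta),
$$
for $P\in\prod_{j\in N\setminus i}\mathcal P_j^{m-1}$ and $a\in A_{-0}$. Let $\mathcal P_i^m$ consist of the level sets of $v_i^m$.

Types are *distinguishable* if, for some $m$, every $v_i^m$ is one-to-one. This is a quasilinear version of the construction of Abreu and Matsushima (1992b). It holds with $m=1$ if distinct types of each agent have distinct interim expected utility vectors.

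## 4 Information perturbations and stability

Following Ball, Fudenberg and Morris (2026), an *information structure* consists of finite type sets $T_i$, one-to-one maps $t_i^*\colon\Theta_i\to T_i$, and a prior $\hat\pi$ on $\Theta\times T$ that gives every type positive probability. The types $t_i^*(\theta_i)$ are *distinguished*.

The baseline is the structure $\pi\otimes t^*$, which puts mass $\pi(\theta)$ on $(\theta,t^*(\theta))$. The *size* of a structure is the total variation distance between $\hat\pi$ and $\pi\otimes t^*$. A family of structures *converges to $\pi$* if its members share $(T,t^*)$, have state marginal $\pi$, and have sizes tending to zero.

A *mechanism* has finite message sets $M_i$ and assigns an outcome to each message profile. Together with an information structure it defines a finite normal-form game. Let $\Sigma_i$ be the simplex of mixtures over maps $T_i\to M_i$. A *component* is a connected component of the set of Nash equilibria. Kohlberg and Mertens (1986) consider two properties of a closed set $S$ of equilibria.

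- **(S)** For each $\varepsilon>0$ there is $\bar\delta>0$ such that, for all totally mixed $\tau_i$ and all $\delta_i\in(0,\bar\delta)$, the game with strategy sets $(1-\delta_i)\Sigma_i+\delta_i\tau_i$ has an equilibrium within $\varepsilon$ of $S$.
- **(F)** The same holds when each strategy set is any polytope in the interior of $\Sigma_i$ within Hausdorff distance $\bar\delta$ of $\Sigma_i$.

A minimal set with (S) is *stable*, and a minimal set with (F) is *fully stable*. A component is *stable* if it contains a stable set, or equivalently has (S). It is *fully stable* if it has (F). Every finite game has a fully stable component, and every fully stable component is stable. Each stable set in the sense of Mertens (1989) is connected and has (S), so it lies in a stable component.

**Definition 2.** A mechanism *robustly implements $f$ in stable components* if for every $\varepsilon>0$ there is $\eta>0$ with the following property. In every information structure of size less than $\eta$, every equilibrium in every stable component yields $f(\theta)$ with probability at least $1-\varepsilon$ at $t^*(\theta)$, for every $\theta$. Robust implementation in *fully stable components* is defined in the same way.

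The baseline has size zero. So a mechanism that robustly implements $f$ also *implements $f$ under $\pi$*: every equilibrium in every such component of the baseline game yields exactly $f$, with no transfers.

## 5 Robustness of stable implementation

**Theorem 1 (Robust implementation).** *Suppose $|I|\ge3$, player $0$ is an auditor, and the agents' types are distinguishable. Let $f$ be strictly incentive compatible for the agents. For any $\bar p>0$ there is a mechanism, with transfers bounded by $\bar p$, that robustly implements $f$ in fully stable components. If the auditor has a full stake, it also robustly implements $f$ in stable components.*

**Remark 1 (Scope of the perturbations).** The threshold $\eta$ does not depend on the type sets, and the state marginal need not equal $\pi$. The theorem therefore also covers the wider class of perturbations that Ball, Fudenberg and Morris (2026, Section 7) ask about.

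**Remark 2 (The hypotheses do not imply monotonicity).** Take two agents with $\theta_i\in\{0,1\}$ and an uninformed auditor. Let $\pi(0,0)=\pi(1,1)=1/3$ and $\pi(0,1)=\pi(1,0)=1/6$. A decision is $(a_0,a_1,a_2,b)\in\Theta\times\{0,1\}^3$. Writing $[\cdot]$ for an indicator, and before normalization, let
$$
u_0=-[a_0=\theta],\qquad u_i=\theta_ia_i+4b,\qquad f(\theta)=\bigl(\theta,\,1-\theta_1,\,1-\theta_2,\,[\theta_1=\theta_2]\bigr).
$$
A lie loses $4/3$ through $b$ and gains at most $1$ through $a_i$, so $f$ is strictly incentive compatible. Types are distinguishable, and the auditor has a full stake.

Let $\alpha$ flip both agents' types. It preserves $\pi$, and for every player $f(\alpha(\theta))$ maximizes $u_i(\cdot,\theta)-u_i(\cdot,\alpha(\theta))$. So if type $\alpha_i(\theta_i)$ weakly prefers $f$ to $h$, then type $\theta_i$ weakly prefers $f\circ\alpha$ to $h\circ\alpha$. Thus $f$ is not Bayesian monotone. By the theorem of Ball, Fudenberg and Morris, any sequential implementation of $f$ is fragile. By Theorem 1, $f$ is robustly implementable in stable components.

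The proof runs as follows. Agents report their types and also submit answers to a test, which is run only if the auditor audits. One side bet charges the auditor for auditing, by at most a constant times the audit probability. Another rewards him, by a much larger multiple, when test answers often contradict reports. These bounds are sums of incentive constraints, so they hold in every information structure.

Under a suitable tremble, audits are made only by types with ordinary beliefs, so test answers are truthful. Frequent lying then forces a high audit probability, which makes lying unprofitable. Hence every stable component contains an equilibrium with little lying. Such equilibria form an open and closed subset of the equilibrium set, so they fill the component.

## 6 The limits of stable implementation

The stake assumption cannot be dropped. Under complete information and private goods, we can say exactly what replaces it.

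Player $i$ has a *reversal* at $(\theta,\theta')$ if some outcome is weakly worse for $i$ than $f(\theta')$ in state $\theta'$ and strictly better in state $\theta$. Maskin monotonicity requires a reversal whenever $f(\theta)\ne f(\theta')$.

**Definition 3.** An SCF $f$ is *stably monotone* if, whenever $f(\theta)\neq f(\theta')$, there is a player $i$ who has a reversal at $(\theta,\theta')$ or for whom
$$
\bigl(u_i(\theta),u_{-i}(\theta')\bigr)\notin\operatorname{conv}u(\Theta).\tag{1}
$$

Condition (1) says that no belief about the state gives $i$ the preferences of $\theta$ while giving everyone else those of $\theta'$.

**Theorem 2 (Characterization).** *Suppose there are at least three players, complete information and private goods, and $u(\theta)\ne u(\theta')$ whenever $\theta\neq\theta'$.*

1. *Every SCF is robustly implementable in fully stable components.*
2. *A one-to-one SCF is robustly implementable in stable components if and only if it is stably monotone.*

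If $u(\Theta)$ is a product set, (1) never holds, and stable monotonicity is Maskin monotonicity. With two states, (1) holds for some player exactly when at least two players' preferences differ across the states.

The necessity argument also works under incomplete information, and it needs neither an auditor nor private goods.

**Theorem 3 (Private values).** *Suppose the prior has full support and each $u_i(\theta)$ depends only on $\theta_i$. Let $f$ be strictly incentive compatible but not Bayesian monotone, and suppose a mechanism implements $f$ in stable components under $\pi$. Then there are a state $\theta$, a decision $a\neq f(\theta)$, and a family of information structures converging to $\pi$, each with a stable set that lies in one component and whose equilibria all yield $a$ at $t^*(\theta)$.*

The proof gives each ordinary type two rare companions. One has the preferences of the type being imitated. The other has the ordinary type's own incentives, but the other players read its presence as evidence that the deception is the truth. For any tremble, we assign all low-probability responses to these companions. A fixed point index argument shows that this can be done consistently.

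## 7 Discussion

The fragility of sequential implementation does not extend to all refinements. With an auditor, transfers and distinguishable types, full stability robustly implements every strictly incentive compatible SCF. Whether stability does so depends on how preferences move together across states.

Our mechanisms rely on the auditor's exact indifference over his switches. Information perturbations preserve this indifference, but perturbations that make him care about the others' allocations need not. Some indifference is unavoidable in the setting of Ball, Fudenberg and Morris (2026). If the good equilibrium is strict, the proof of their Lemma 2 gives a strict, and hence fully stable, bad equilibrium. Our mechanisms also do not balance the budget off path, and the one in Theorem 2 uses large transfers.

Our positive results concern components. They do not cover Kohlberg–Mertens sets that are spread over several components. Our negative results produce Kohlberg–Mertens stable sets, and we do not claim that these are Mertens-stable. We also leave open whether full stability can do without an auditor, and how Theorem 2 extends to SCFs that are not one-to-one.

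## A Proofs

We describe a mixed strategy by the distributions $\sigma_i(t_i)$ over messages that it induces. This map is linear, preserves payoffs and has a continuous section, so nothing is lost for components or for (S).

For a profile $\sigma$ in any information structure, let $\sigma^*$ be the baseline profile $\sigma_i^*=\sigma_i\circ t_i^*$. As the size tends to zero, the payoff of each message for $t_i^*(\theta_i)$ against $\sigma$ approaches its baseline payoff for $\theta_i$ against $\sigma^*$, uniformly in $T$ and $\sigma$. So baseline comparisons that hold with a fixed positive margin carry over to distinguished types in all small structures.

### A.1 The audit device

Let $|I|\geq3$, and let $J$ be a set of auditors. Write $t_j^k$ for the distinguished type of auditor $j$ in cell $k$.

A *base mechanism* assigns an outcome to each message profile $m$ and each vector $z\in\{0,1\}^J$, where $z_j=1$ means that $j$ *audits*. For each $j\in J$ we require the following.

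- **(B1)** The distribution of $j$'s allocation and transfer does not depend on $z_j$.
- **(B2)** The message of each $i\ne j$ includes a *test report* $r_i^j$, which enters $i$'s payoff only through a term $z_j\Psi_i^j(m_{-j},\theta)$.

The base mechanism also specifies a *flag* $D_i^j(m_i)\in\{0,1\}$ for each $i\neq j$.

Fix $\kappa\in(0,1/2)$ and $\beta>0$. Let
$$
\underline\pi=\min_\theta\pi(\theta),\qquad q=\underline\pi/8,\qquad K=2/(q^2\underline\pi\kappa).
$$
For each $j\in J$ we add the following device, omitting the index $j$.

**Side bets.** Arrange the players other than $j$ in a cycle $i\mapsto i^+$, and fix one of them, $i_0$. The auditor chooses $y,e\in\{0,1\}$ and *switches* $d_h\in\{0,1\}$, for $h$ in a finite set $H$ defined below. He audits according to $z=y\prod_hd_h$. The other new variables are also binary.

| Player | Chooses | Receives |
|---|---|---|
| $i_0$ | $x$ | $x(x'-q)$ |
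| $i_0^+$ | $x'$ | $x'(z-x)$ |
| each $i\ne j$ | $w_i$ | $w_i\bigl((1-y)w_i'-q\bigr)$ |
| $i^+$, for each $i\neq j$ | $w_i'$ | $w_i'(zD_i-w_i)$ |
| $j$ | $y,\ e,\ (d_h)$ | $y\bigl(K\sum_iw_i-x\bigr)-e$ |

**Offers.** The *label* $\ell_i(t_i)$ is $\theta_i$ if $t_i=t_i^*(\theta_i)$, and $\bot$ if $t_i$ is not distinguished. For $i\ne j$, let $H_i$ consist of the functions
$$
h(\theta,\ell)=\pm\varphi(\theta)[\ell=\ell'],
$$
where $\varphi$ ranges over a fixed basis of $W_j$ and $\ell'\in\Theta_i\cup\{\bot\}$. Let $H$ be the disjoint union of the $H_i$. For $h\in H_i$, let $\bar h^k=\sum_\theta\pi^k(\theta)h(\theta,\theta_i)$. A belief $\mu\in\Delta(\Theta\times T_{-j})$ is *ordinary at $k$* if
$$
\mathbf E_\mu\,h(\theta,\ell_i(t_i))-\bar h^k+\beta\ \ge\ 0\qquad\text{for all }i\ne j\text{ and }h\in H_i.\tag{2}
$$

Each $i\ne j$ may pay $1$ to make an *offer* to $j$, which names a cell $k$ and a label $\ell$. If $i$ alone does so, then $j$'s allocation is replaced by a lottery and he receives an extra transfer. These are chosen so that together they are worth
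$$
c\sum_{h\in H_i}d_h\bigl(h(\theta,\ell)-\bar h^k+\beta\bigr)
$$
to him in state $\theta$. If several players make offers to $j$, the offers have no effect on him.

Such lotteries exist for a small $c>0$. The sum lies in $W_j$, so it equals $\sum_a\lambda_au_j(a,\theta)+\lambda_*$, and by our normalization we may take $\sum_a\lambda_a=0$. Use the probabilities $1/|A_j|+c\lambda_a$ and the transfer $c\lambda_*$.

This completes the mechanism. Making an offer and setting $e=1$ are strictly dominated. Without offers, the switches do not affect the auditor's payoff. Each of $x,x',w_i,w_i',y$ affects its owner's payoff only through its own row of the table.

Suppose every type sets $x,x',w_i,w_i'$ to $1$ only when doing so is optimal. Then each of the first four payments has nonnegative expectation, so
$$
q\,\mathbf E[x]\le\mathbf E[xx']\le\mathbf E[z],\tag{3}
$$
$$
q\,\mathbf E[w_i]\le\mathbf E[(1-y)w_iw_i']\le\mathbf E[w_iw_i']\le\mathbf E[zD_i].\tag{4}
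$$

**Lemma 1 (The device is idle).** *Take a baseline equilibrium, a cell $k$ and $j\in J$. Suppose that on $k$, $z_jD_i^j=0$ almost surely for all $i\neq j$. Then on $k$, almost surely, $z_j=0$, no offer is made to $j$, and all payments of $j$'s device are zero.*

*Proof.* Every player knows the cell, so (3) and (4) hold conditional on $k$. By (4), every $w_i=0$.

Suppose $\mathbf E[z]>0$. The auditor has one type in $k$, so every type of $i_0^+$ in $k$ expects an audit with this probability. If $x=0$ almost surely, then all these types choose $x'=1$, which makes $x=1$ strictly optimal. Hence $\mathbf E[x]>0$. But then $y=1$ is strictly suboptimal, a contradiction.

So $z=0$, and $x=0$ by (3). Offers and $e=1$ are dominated, and every payment in the table vanishes. ∎

**Lemma 2 (What a stable component must contain).** *In every sufficiently small information structure, for every cell $k$ and stable component $C$, there are $\sigma\in C$ and beliefs $\mu_j\in\Delta(\Theta\times T_{-j})$ such that the following hold for all $j\in J$ and $i\neq j$.*

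1. *$\mu_j$ is ordinary at $k$. If $C$ is fully stable, $\mu_j$ can be taken to be the belief of $t_j^k$.*
2. *If $\mu_j(t_i)>0$, then in every message used by $t_i$, the report $r_i^j$ maximizes the expectation of $\Psi_i^j$ under $\mu_j(\cdot\mid t_i)$ and $\sigma$, given the rest of the message.*
3. *Let $\theta\in k$ satisfy $\mu_j(t_{-j}^*(\theta))>\underline\pi/2$. If $t_i^*(\theta_i)$ has $D_i^j=1$ with probability greater than $\kappa$, then $t_j^k$ audits with probability at least $1/2$.*

*Proof.* Take the size so small that $\hat\pi(t^*(\theta))>\underline\pi/2$ for all $\theta$, and that the belief of each $t_j^k$ satisfies (2) strictly.

**Choosing the perturbation.** For each type, fix a message $\tau_i(t_i)$ that makes no offers and sets all variables $x,x',w,w'$ to zero. If $i\in J$, the message also sets $y=1$ and $e=0$. It turns all switches on if $t_i=t_i^k$, and all switches off otherwise.

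A *$\delta$-probe* is a profile $\sigma=(1-\delta)\sigma^\circ+\delta\tau$ with three properties:

- each $\sigma_i^\circ(t_i)$ is a best reply to $\sigma$;
- each $t_j^k$ turns all switches on with probability one;
- any type that turns all switches on with positive probability has a belief that is ordinary at $k$.

We claim that there are $\delta$-probes arbitrarily close to $C$ with $\delta>0$ arbitrarily small. Properties (S) and (F) extend to strategy sets that touch the boundary of the simplex. To see this, shrink those sets toward the barycenter and take a limit of equilibria.

Suppose $C$ is stable. Modify $\tau$ so that, with probability $\delta'$, type $t_i$ also makes the offer $(k,\ell_i(t_i))$ to every auditor other than $i$. Apply (S) to this tremble with all $\delta_i=\delta$.

In the resulting equilibrium nobody makes an offer voluntarily. So, whatever the types, each $i\neq j$ is alone in making an offer to $j$ with probability $\delta\delta'(1-\delta\delta')^{|I|-2}$. The payoff of type $t_j$ is therefore affine in his switches, and the coefficient on $d_h$ is a positive multiple of the left side of (2) at his belief. Thus $t_j^k$ turns all switches on, and a type whose belief is not ordinary never does. Letting $\delta'\to0$ along a subsequence gives a $\delta$-probe close to $C$.

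Now suppose $C$ is fully stable. For a pure strategy $s$ of player $i$, let $s^\dagger$ equal $\tau_i$, except that it sets $e=1$ at each type where the switches of $s$ and $\tau_i$ differ. Apply (F) to the convex hulls of the points $(1-\delta)s+\delta s^\dagger$.

No offers are made, so switches matter to their owner only through this charge. Every optimal $s$ is therefore a best reply with the same switches as $\tau_i$. We obtain a $\delta$-probe in which $t_j^k$ is the only type of $j$ who audits.

**Passing to the limit.** Take probes $\sigma^\nu\to\sigma\in C$ with $\delta^\nu\to0$. In each probe, $j$ audits with positive probability. Let $\mu_j^\nu$ be the law of $(\theta,t_{-j})$ conditional on $z_j=1$, and pass to a subsequence along which $\mu_j^\nu\to\mu_j$.

Each $\mu_j^\nu$ is an average of the beliefs of the types who audit. Since (2) is linear and closed, part 1 follows.

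A message in the support of $\sigma_i(t_i)$ is a best reply to $\sigma^\nu$ for large $\nu$. By (B2), its test report maximizes the expectation of $\Psi_i^j$ under $\mu_j^\nu(\cdot\mid t_i)$ and $\sigma^\nu$. Part 2 follows in the limit.

**Amplification.** Assume the hypotheses of part 3. They are strict inequalities, so they also hold in the probe $\sigma^\nu$ for large $\nu$. Fix such a probe, with $\delta<1/2$.

Inequalities (3) and (4) hold, because trembles set the relevant variables to zero. Also, $y=0$ is played only when it is optimal, so $K\,\mathbf E[(1-y)w_i]\le\mathbf E[x]$. Combining these facts gives
$$
\mathbf E[w_i]\le\frac{\mathbf E[(1-y)w_i]}{q}\le\frac{\mathbf E[x]}{Kq}\le\frac{\mathbf E[z]}{Kq^2}=\frac{\underline\pi\kappa}{2}\,\mathbf E[z].\tag{5}
$$

By hypothesis, the event that $z=1$, $t_{-j}=t_{-j}^*(\theta)$ and $D_i=1$ has probability greater than the right side of (5). So type $t_{i^+}^*(\theta_{i^+})$ has a strictly positive expectation of $zD_i-w_i$, and sets $w_i'=1$ with probability $1-\delta$.

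Suppose $t_j^k$ plays $y=0$ with probability at least $1/2$. Then type $t_i^*(\theta_i)$ expects $(1-y)w_i'$ to exceed $\frac{\underline\pi}2\cdot\frac12\cdot\frac12=q$, and sets $w_i=1$ with probability $1-\delta$. Hence
$$
\mathbf E[w_i]\ge\tfrac12\hat\pi\bigl(t_i^*(\theta_i)\bigr)\ge\tfrac12\,\mathbf E[z]\,\mu_j^\nu\bigl(t_{-j}^*(\theta)\bigr)>\tfrac{\underline\pi}{4}\,\mathbf E[z].
$$
This contradicts (5), because $\kappa<1/2$. So $t_j^k$ audits with probability above $1/2$ in the probe, and with probability at least $1/2$ under $\sigma$. ∎

**Lemma 3 (From one equilibrium to its component).** *Suppose that for each cell $k$ there is a continuous function $\Lambda_k$ of baseline profiles such that:*

*(a) every baseline equilibrium with $\Lambda_k\le\kappa$ has $\Lambda_k=0$ and yields $f$ on $k$;*

*(b) in every sufficiently small structure, every (fully) stable component contains some $\sigma$ with $\Lambda_k(\sigma^*)\le\kappa$.*

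*Then the mechanism robustly implements $f$ in (fully) stable components.*

*Proof.* Fix $\varepsilon$ and $k$. In all sufficiently small structures, every equilibrium with $\Lambda_k(\sigma^*)\le\kappa$ has $\Lambda_k(\sigma^*)<\kappa$, and yields $f(\theta)$ at $t^*(\theta)$ with probability at least $1-\varepsilon$ for $\theta\in k$. Otherwise there would be counterexamples of vanishing size, and a limit point of their profiles $\sigma^*$ would be a baseline equilibrium violating (a).

In particular, $\Lambda_k(\sigma^*)$ never equals $\kappa$ in equilibrium. By (b) and connectedness, it is below $\kappa$ throughout each (fully) stable component. There are finitely many cells, so the result follows. ∎

### A.2 Proof of Theorem 1

The first step is a version of the test of Abreu and Matsushima (1992b).

**Lemma 4 (A test).** *There are $\gamma>0$ and a mechanism $\psi$ for the agents, with decisions in $A_{-0}$ and arbitrarily small transfers, in which each message $r_i$ includes a "claim" in $\Theta_i$, and which has the following property. If all messages used by the payoff types in a cell are within $\gamma$ of optimal under $\pi$, then all their claims are true.*

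*Proof.* Choose $\bar m$ so that every $v_i^{\bar m}$ is one-to-one. A message is a list of $\bar m$ payoff types, the last of which is the claim. Subtest $(i,m)$ is run with probability proportional to $\lambda^m$.

In subtest $(i,m)$, let $v$ be the value of $v_i^m$ at $i$'s $m$th entry. Let $P$ be the partition element containing the other agents' entries at position $m-1$ (the only element, if $m=1$). Decision $a$ has probability $1/|A_{-0}|+c\,v(P,a)$, and $i$ receives $c\,(v(P)-|v|^2/2)$, where $c>0$ is small.

Suppose the others' entries at position $m-1$ lie in their true partition elements. Then type $\theta_i$'s payoff from this subtest is
$$
c\,v\cdot v_i^m(\theta_i)-\tfrac c2|v|^2=\tfrac c2|v_i^m(\theta_i)|^2-\tfrac c2|v-v_i^m(\theta_i)|^2 .
$$
The $m$th entry otherwise affects only subtests at level $m+1$. So for small $\lambda$, replacing an entry in the wrong element of $\mathcal P_i^m$ by the truth gains at least a fixed positive amount. Take $\gamma$ below all these amounts, and use induction on $m$. ∎

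**The base mechanism.** Let $g>0$ be a lower bound on the interim loss from a lie in the direct mechanism for $f$. Let $U\ge g$ bound all differences $|u_i(a,\theta)-u_i(a',\theta)|$. Set $F=\gamma/4$ and $\kappa=g/(4|I|U)$, and choose an integer $L\ge4U/F$.

Let $J=\{0\}$. Agent $i$ sends a message $r_i$ for $\psi$ and reports $s_i^1,\dots,s_i^L\in\Theta_i$. A round $l$ is drawn uniformly, and the default decision is $f(s^l)$. An audit has two effects.

- With probability $1/2$, the agents' part of the outcome is replaced by $\psi(r)$.
- In the first round, if any, in which some agent's report differs from her own claim, every such agent pays $F$.

Conditions (B1) and (B2) hold, with $\Psi_i$ equal to half the payoff from $\psi$ minus the fine. The flag $D_i$ equals $1$ if some report of $i$ differs from her claim. Add the audit device, with $\beta$ chosen below. Let $\Lambda_k$ be the largest probability, over the agents' payoff types in cell $k$, of making at least one false report $s_i^l$.

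**The gain from correcting a lie.** Consider a baseline profile in which, on cell $k$, the audit probability is $\zeta$, and either $\zeta=0$ or all claims are true. Suppose a type in $k$ lies in round $l$, and assigns probability $\rho$ to some other agent's lying in that round. Correcting her report cannot raise her fine, so it gains at least
$$
(1-\zeta/2)(g-2U\rho)/L.\tag{6}
$$
If no type in $k$ lies before round $l$, she gains a further $\zeta F\rho$. This is because she now escapes the fine whenever another agent lies in round $l$.

**Condition (a) of Lemma 3.** Take a baseline equilibrium with $\Lambda_k\le\kappa$. If $\zeta>0$, each test report used in $k$ maximizes the expectation of $\Psi_i$, so it is within $2F<\gamma$ of optimal in $\psi$. By Lemma 4, claims are then true. Thus (6) applies whatever $\zeta$ is.

Since $\rho\le|I|\kappa$, expression (6) is positive. So nobody in $k$ lies, and $zD_i=0$ for all $i$. By Lemma 1 there are no audits and no payments, and the outcome on $k$ is $f$.

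**Condition (b) of Lemma 3.** Take $\sigma$ and $\mu_0$ from Lemma 2. In the fully stable case, $\mu_0$ tends to the baseline belief on $k$ as the size vanishes.

In the stable case with a full stake, take the basis of $W_0$ to be the indicators of states. Then (2) gives $\mu_0(\theta,t_i^*(\theta_i))\ge\pi^k(\theta)-\beta$ for all $i$ and $\theta$. Summing over $\theta$ shows that $t_i\neq t_i^*(\theta_i)$ with probability at most $|\Theta|\beta$. So $\mu_0$ is within $O(\beta)$ of the baseline belief, with a constant that depends only on $|\Theta|$ and $|I|$.

In either case, take $\beta$ and the size so small that two things hold. First, $\mu_0(t_{-0}^*(\theta))>\underline\pi/2$ for $\theta\in k$. Second, for each distinguished type in $k$, payoff differences in $\psi$ under $\mu_0$ are within $\gamma/2$ of their baseline values. By part 2 of Lemma 2, the test reports in $\sigma^*$ are then within $2F+\gamma/2=\gamma$ of optimal. So all claims in $k$ are true, and a flag is raised exactly when its owner lies.

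Suppose $\Lambda_k(\sigma^*)>\kappa$. Part 3 of Lemma 2 gives $\zeta\ge1/2$. Let $l$ be the first round in which some type in $k$ lies under $\sigma^*$. Correcting that lie gains at least
$$
\frac g{2L}-\frac{2U\rho}L+\frac{F\rho}2\ \ge\ \frac g{2L}.
$$
This margin is fixed, so in a small structure $\sigma$ is not an equilibrium. The contradiction proves (b), and Lemma 3 gives robust implementation.

**Small transfers.** The transfers in $\psi$, the constant $\gamma$, and the transfers attached to offers can all be made as small as we like. Multiplying the payments in the table and the price of an offer by a small positive constant changes none of the arguments. ∎

### A.3 Proof of Theorem 2: sufficiency

Regard $u_i(\theta)$ as a vector in $\mathbf R^{A_i}$. Measure the distance between profiles by the largest Euclidean distance across players. Choose $\Delta>0$ below the distance between any two distinct profiles $u(\theta)$, and below the distance from $\operatorname{conv}u(\Theta)$ of every profile that satisfies (1).

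Let $V_i$ be a finite subset of $\operatorname{conv}u_i(\Theta)$ that contains $u_i(\Theta)$ and comes within $\Delta/2$ of every point of that hull. For $v\in V_i$ and a small $c>0$, let $S_i(v)$ give player $i$ the lottery $1/|A_i|+cv$ and the transfer $-c|v|^2/2$. As in Lemma 4, a player choosing among these picks a point of $V_i$ nearest to her expected utility vector.

For each $i,\theta,\theta'$, choose a lottery over allocations and transfers $O_i(\theta,\theta')$ that $i$ finds strictly worse than $f_i(\theta')$ in state $\theta'$. If $i$ has a reversal at $(\theta,\theta')$, choose it also to be strictly better in state $\theta$. A small adjustment of the transfer makes this possible.

**The base mechanism.** Let $J=I$, and number the players cyclically. Player $i$ sends a report $s_i\in\Theta$, a challenge $\chi_i\in\Theta\cup\{\varnothing\}$, an alarm $b_i\in\{0,1\}$, and a test report $r_i^j\in V_i$ for every $j\in I$. Let $b=\max_ib_i$.

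Player $i$'s allocation comes from one of $|I|+1$ equally likely slots. Each slot gives her $f_i(s_{i+1})$, with these exceptions:

- the challenge slot gives $O_i(\chi_i,s_{i+1})$ if $\chi_i\ne\varnothing$;
- slot $j\ne i$ gives $S_i(r_i^j)$ if $z_j=1$;
- slot $i$ gives $S_i(r_i^i)$ if $b=1$.

She also faces three transfers.

- She pays $1$ for each $j\in I$ with $u_j(s_i)\ne u_j(s_{i+1})$.
- If $b=1$ and $u_j(s_i)\ne r_j^j$ for some $j\ne i$, she pays $|I|+1$.
- She receives $Gb_i(X_i-\xi)$. Here $X_i$ indicates that, among the other players, two report different states, or one challenges, or one audits.

Let $\kappa=1/(2|I|+2)$. Choose $\xi\in(0,\kappa/4]$ so small that, whenever $i$ has a reversal at $(\theta,\theta')$ and $s_{i+1}=\theta'$ with probability at least $1-4\xi$, the challenge $\theta$ is strictly better than $\varnothing$ in state $\theta$. Choose $G$ so that $G\xi$ exceeds the largest possible effect of $b_i$ on the rest of $i$'s payoff.

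Conditions (B1) and (B2) hold. Let $D_i^j=[r_i^j\ne u_i(s_i)]$, and add all the audit devices, with $\beta$ chosen below. Note that $s_i$ affects $i$'s own payoff only through the two fines. Let $\Lambda_\theta$ be the largest probability, over players, of a report other than $\theta$ in state $\theta$.

**Condition (a) of Lemma 3.** Take a baseline equilibrium with $\Lambda_\theta\le\kappa$. In state $\theta$, on the event $b=1$, every $r_j^j$ equals $u_j(\theta)$ almost surely. So a true report avoids the second fine. The expected first fine is at most $|I|\kappa$ for a true report, and at least $1-\kappa>|I|\kappa$ for a false one. Hence all reports are true, and so nobody challenges.

If $j$ audits with positive probability, then $r_i^j=u_i(\theta)$ for all $i\neq j$, and no flag $D_i^j$ is raised. By Lemma 1 all devices are idle. Then every $X_i=0$, nobody sounds the alarm, and the outcome is $f(\theta)$.

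**Condition (b) of Lemma 3.** Take $\sigma$ and $(\mu_j)$ from Lemma 2 for the cell $\{\theta\}$. Probabilities of messages below refer to $\sigma^*$ in state $\theta$.

*Case 1: some $X_i$ equals $1$ with probability above $2\xi$.* Each of the following comparisons has a fixed positive margin, so it applies to the distinguished types. Player $i$ sounds the alarm for sure. Hence every player $j$ sends $r_j^j=u_j(\theta)$. The second fine exceeds the first, so every report satisfies $u_{-j}(s_j)=u_{-j}(\theta)$. In particular $u_j(s_{j+1})=u_j(\theta)$. Among the reports still available to $j$, the first fine is then uniquely minimized by $\theta$. Thus $\Lambda_\theta=0$.

*Case 2: every $X_i$ equals $1$ with probability at most $2\xi$.* There are at least three players, so any two of them disagree with probability at most $2\xi$. Reports are independent, so player 1 reports some state $\theta'$ with probability at least $1-2\xi$. Every player then reports $\theta'$ with probability at least $1-4\xi$. If $\theta'=\theta$, then $\Lambda_\theta\le\kappa$ as required.

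Suppose instead that $\theta'\ne\theta$. A player with a reversal at $(\theta,\theta')$ would challenge for sure, contrary to Case 2. So there is no reversal. Write $\bar u^j\in\operatorname{conv}u(\Theta)$ for the expected utility profile under $\mu_j$. We claim that, for some $i\ne j$,
$$
|\bar u_i^j-u_i(\theta')|>\Delta.\tag{7}
$$

In the fully stable case, each $\bar u^j$ tends to $u(\theta)$ as the size vanishes. Choose $i$ with $|u_i(\theta)-u_i(\theta')|>\Delta$, and any $j\ne i$.

In the stable case, $f$ is one-to-one and stably monotone, so (1) holds for some player $j$. Hence $\bar u^j$ is more than $\Delta$ away from $(u_j(\theta),u_{-j}(\theta'))$. Summing (2) over labels gives $\bar u_j^j=u_j(\theta)+O(\beta)$. For small $\beta$ the discrepancy must therefore lie in the coordinate of some $i\neq j$. This proves (7).

Since $W_j$ contains the constants, (2) also gives $\mu_j(t_{-j}^*(\theta))\ge1-O(\beta)$. The constants in these bounds depend only on the environment and the fixed bases. So for small $\beta$, the expected utility vector of $t_i^*(\theta_i)$ under $\mu_j$ is more than $\Delta/2$ away from $u_i(\theta')$. Some point of $V_i$ is nearer, so by part 2 of Lemma 2 she never sends $r_i^j=u_i(\theta')$.

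Her flag $D_i^j$ is therefore raised with probability at least $1-4\xi>\kappa$. By part 3 of Lemma 2, $j$ audits with probability at least $1/2>2\xi$. This contradicts Case 2.

Lemma 3 now gives part 1 of the theorem and the "if" direction of part 2. ∎

### A.4 Proofs of Theorem 3 and of necessity in Theorem 2

Both results follow from one proposition.

**Proposition 1.** *Suppose a mechanism implements $f$ in stable components under $\pi$. Let $k,k'$ be cells, and let $\alpha_i\colon\Theta_i^k\to\Theta_i^{k'}$ be bijections such that $\alpha$ carries $\pi^k$ to $\pi^{k'}$. Suppose that for all $i$, $a$ and $\theta\in k$,*
$$
u_i(a,\theta)-u_i(f(\alpha\theta),\theta)\le u_i(a,\alpha\theta)-u_i(f(\alpha\theta),\alpha\theta),\tag{8}
$$
$$
\bigl(u_i(\theta),u_{-i}(\alpha\theta)\bigr)\in\operatorname{conv}u(\Theta).\tag{9}
$$
*Then there is a family of information structures converging to $\pi$, each with a stable set that lies in one component and whose equilibria all yield $f(\alpha\theta)$ at $t^*(\theta)$ for every $\theta\in k$.*

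We use the fixed point index (see McLennan, 2018). It assigns an integer to a nonempty-valued, convex-valued, upper hemicontinuous correspondence from a polytope to itself, together with a relatively open set that has no fixed point on its boundary. We need these properties:

- The index is additive, equals one on the whole polytope, and is zero on a set without fixed points.
- It is unchanged by homotopies that keep fixed points off the boundary.
- It is unchanged by restriction to a subpolytope that contains the range.

In particular, every game has a component on which the best-reply correspondence has nonzero index, and such a component has (S).

*Proof.* The baseline game splits into one game for each cell. A product of nonzero-index components, one for each cell, is a stable component. So the game on $k'$ has a component $C$ of nonzero index, all of whose equilibria yield $f$.

Use $\alpha$ to index the types of this game by $\Theta_i^k$, and call the result $\Gamma$. Let $B_{\theta_i}(m_i,\sigma)$ be the interim payoff in $\Gamma$ from message $m_i$ against $\sigma$. Let $Q_{\theta_i}(m_i,\sigma)\ge0$ be the corresponding interim expectation of the right side of (8) minus the left side.

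Every message profile used in an equilibrium $\sigma^0\in C$ yields $f(\alpha\theta)$ at $\theta$. Therefore
$$
Q_{\theta_i}(m_i,\sigma)=0\quad\text{if }m_i\text{ and all messages used by }\sigma\text{ lie in the corresponding supports of }\sigma^0.\tag{10}
$$

**The information structure.** Fix a small $\varepsilon>0$. Leave the cells other than $k$ unchanged. In place of $k$, and with the same total probability, draw $\theta$ from $\pi^k$. Independently give each player a role: *main* with probability $1-2\varepsilon$, and *carrier* or *shadow* with probability $\varepsilon$ each. Player $i$ observes $\theta_i$ and her own role. The main types are the distinguished ones. The true state is determined as follows.

- If all players are main, it is $\theta$.
- If $i$ is a carrier and all others are main, it is drawn so that the expected utility profile is the one in (9).
- Otherwise it is $\alpha\theta$.

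The state marginal is within $O(\varepsilon)$ of $\pi$. To make it exactly $\pi$, multiply all probabilities by $1-\sqrt\varepsilon$, and give the remaining mass of each state to new types to whom that state is publicly announced. The resulting family converges to $\pi$.

The types with roles play a separate game. It suffices to find in that game a closed connected set of equilibria that has (S) and yields $f(\alpha\theta)$. Its product with a stable component of the remaining game is then connected and contains a stable set.

Let $\bar\sigma$ be the profile in $\Gamma$ obtained by averaging over roles, and let $\sigma^m$ be the profile of the main types. A shadow's payoff is $B_{\theta_i}(m_i,\bar\sigma)$. Up to a constant, a main type and a carrier both have payoff
$$
B_{\theta_i}(m_i,\bar\sigma)-(1-2\varepsilon)^{|I|-1}Q_{\theta_i}(m_i,\sigma^m).\tag{11}
$$

Let $\hat C$ be the set of profiles with $\bar\sigma\in C$. By (10) and (11), its elements are equilibria, and they yield $f(\alpha\theta)$. The set is compact. It is connected because a segment joins each element to the profile in which all roles play $\bar\sigma$. It remains to show that $\hat C$ has (S).

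**Assigning rare messages to the carriers.** Let $\omega=\varepsilon/\max_i|M_i|$. For a distribution $\rho$ over messages, let $n(\rho)$ be the distribution proportional to $\max\{\rho(m_i)-\omega,0\}$. The normalizing sum is at least $1-\varepsilon$, so $n(\rho)\le\rho/(1-\varepsilon)$. Since $(1-\varepsilon)^2\ge1-2\varepsilon$, the equation
$$
(1-\varepsilon)\rho=(1-2\varepsilon)\,n(\rho)+\varepsilon\, n'(\rho)
$$
defines a distribution $n'(\rho)$. Both $n(\rho)$ and $n'(\rho)$ are continuous in $\rho$ and are supported within its support.

Given two profiles $(\rho,\sigma^s)$ in $\Gamma$, let main types intend $n(\rho)$, carriers intend $n'(\rho)$, and shadows intend $\sigma^s$. From now on, $\bar\sigma=(1-\varepsilon)\rho+\varepsilon\sigma^s$ denotes the intended average.

Fix trembles $(\delta_i,\tau_i)$, and let $\delta=\max_i\delta_i$. For $\lambda\in[0,1]$, define a correspondence $\Phi_\lambda$ on pairs $(\rho,\sigma^s)$ as follows. Perturb the intended strategies by the trembles $(\lambda\delta_i,\tau_i)$. The first coordinate of $\Phi_\lambda$ consists of the best replies for (11), with the $Q$ term multiplied by $\lambda$. The second consists of the shadows' best replies.

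Main types and carriers have the same payoff. So a fixed point of $\Phi_1$ gives an equilibrium of the game with trembles.

**The index argument.** Use the maximum norm. Choose $r<(1-\varepsilon)\omega$ so small that all equilibria of $\Gamma$ within $r$ of $C$ belong to $C$. Let $\mathcal U$ be the set of pairs whose $\bar\sigma$ is at distance less than $r$ from $C$.

Consider a fixed point of $\Phi_\lambda$ in the closure of $\mathcal U$, and take $\sigma^0\in C$ within $r$ of $\bar\sigma$. Each shadow uses some message $m_i'$ with probability at least $1/|M_i|$, so $\bar\sigma$ gives that message probability at least $\omega>r$. Likewise, $\bar\sigma$ gives probability above $(1-\varepsilon)\omega>r$ to each message used by $n(\rho)$. All these messages therefore lie in the supports of $\sigma^0$. By (10), the $Q$ term at $m_i'$ is $O(\delta)$.

The message $m_i'$ maximizes the $B$ term, and $Q\ge0$. So every message used by $\rho$ is within $O(\delta)$ of maximizing the $B$ term. Hence $\bar\sigma$ is an $O(\delta)$-equilibrium of $\Gamma$. By compactness, its distance from $C$ tends to zero with $\delta$, uniformly in $\lambda$ and $\tau$. For small $\delta$, then, no $\Phi_\lambda$ has a fixed point on the boundary of $\mathcal U$.

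Finally, $\Phi_0(\rho,\sigma^s)=\mathrm{BR}(\bar\sigma)\times\mathrm{BR}(\bar\sigma)$, where $\mathrm{BR}$ is the best-reply correspondence of $\Gamma$. Deform $\Phi_0$ linearly to its subcorrespondence $\{(\sigma',\sigma'):\sigma'\in\mathrm{BR}(\bar\sigma)\}$. This creates no new fixed points. The subcorrespondence maps into the diagonal, where it coincides with $\mathrm{BR}$.

So the index of $\Phi_1$ on $\mathcal U$ equals the index of $C$, which is nonzero. Thus $\Phi_1$ has a fixed point in $\mathcal U$. The associated equilibrium approaches $\hat C$ uniformly as $\delta\to0$, which proves (S). ∎

**Necessity in Theorem 2.** Suppose $f$ is robustly implemented in stable components, but stable monotonicity fails at $(\theta,\theta')$. Let $k=\{\theta\}$ and $k'=\{\theta'\}$. Pair any decision with the transfer that makes $i$ indifferent to $f(\theta')$ in state $\theta'$. The absence of a reversal then gives (8), and the failure of (1) gives (9). Proposition 1 yields stable components containing equilibria with outcome $f(\theta')\ne f(\theta)$ at $t^*(\theta)$, in arbitrarily small structures. This is a contradiction. ∎

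**Proof of Theorem 3.** Let $\alpha$ be a deception at which Bayesian monotonicity fails. Fix $i$ and $\theta_i$, and let $\theta_i'=\alpha_i(\theta_i)$. We claim that for every map $h$ from $\Theta_{-i}$ to outcomes,
$$
\theta_i'\text{ weakly prefers }f\text{ to }h\quad\Longrightarrow\quad\theta_i\text{ weakly prefers }f\circ\alpha\text{ to }h\circ\alpha.\tag{12}
$$
To see this, mix $h$ with $f(\theta_i',\cdot)$, putting a small weight on $h$. By strict incentive compatibility, every type of $i$ weakly prefers $f$ to the mixture. The failure of monotonicity gives the conclusion for the mixture, and linearity gives it for $h$.

Apply (12) to $f(\theta_i',\cdot)$ plus any transfer that has mean zero given $\theta_i'$, and then to the opposite transfer. This shows that $\alpha_{-i}$ carries $\pi(\cdot\mid\theta_i)$ to $\pi(\cdot\mid\theta_i')$. By full support, every $\alpha_j$ is onto and hence a bijection.

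It follows that $\pi(\alpha\theta)/\pi(\theta)$ equals the ratio of the marginal probabilities of $\alpha_i(\theta_i)$ and $\theta_i$. This holds for every $i$, so the ratio is constant, and it must equal one. Thus $\alpha$ preserves $\pi$.

Next fix $\theta$ and $a$. Let $h$ equal $f(\theta_i',\cdot)$ except at $\alpha_{-i}(\theta_{-i})$. There, let it give $a$ together with the transfer that leaves $i$ indifferent in state $\alpha\theta$. Then (12) gives (8).

By private values, the profile in (9) is $u(\theta_i,\alpha_{-i}(\theta_{-i}))$, so (9) holds. Apply Proposition 1 with $k=k'=\Theta$, and choose $\theta$ with $f(\alpha\theta)\ne f(\theta)$. ∎

## References

Abreu, D. and H. Matsushima (1992a). Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica* 60.

Abreu, D. and H. Matsushima (1992b). Virtual implementation in iteratively undominated strategies: Incomplete information. Mimeo.

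Abreu, D. and H. Matsushima (1994). Exact implementation. *Journal of Economic Theory* 64.

Aghion, P., D. Fudenberg, R. Holden, T. Kunimoto and O. Tercieux (2012). Subgame-perfect implementation under information perturbations. *Quarterly Journal of Economics* 127.

Ball, I., D. Fudenberg and S. Morris (2026). The robustness of sequential implementation under information perturbations. arXiv preprint.

Battigalli, P. and E. Catonini (2026). Monotonicity and robust implementation under forward-induction reasoning. *Econometrica* 94.

Chen, Y.-C., R. Holden, T. Kunimoto, Y. Sun and T. Wilkening (2023). Getting dynamic implementation to work. *Journal of Political Economy* 131.

Chen, Y.-C., T. Kunimoto and Y. Sun (2023). Continuous implementation with payoff knowledge. *Journal of Economic Theory* 209.

Chen, Y.-C., T. Kunimoto, Y. Sun and S. Xiong (2022). Maskin meets Abreu and Matsushima. *Theoretical Economics* 17.

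Chung, K.-S. and J. Ely (2003). Implementation with near-complete information. *Econometrica* 71.

Daskalakis, C., P. Goldberg and C. Papadimitriou (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39.

Fudenberg, D., D. Kreps and D. Levine (1988). On the robustness of equilibrium refinements. *Journal of Economic Theory* 44.

Jackson, M. (1991). Bayesian implementation. *Econometrica* 59.

Kartik, N., O. Tercieux and R. Holden (2014). Simple mechanisms and preferences for honesty. *Games and Economic Behavior* 83.

Kohlberg, E. and J.-F. Mertens (1986). On the strategic stability of equilibria. *Econometrica* 54.

Kunimoto, T. (2013). Robust virtual implementation with almost complete information. Working paper.

Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies* 66.

Matsushima, H. (1993). Bayesian monotonicity with side payments. *Journal of Economic Theory* 59.

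McLennan, A. (2018). *Advanced Fixed Point Theory for Economics*. Springer.

Mertens, J.-F. (1989). Stable equilibria: A reformulation, Part I. *Mathematics of Operations Research* 14.

Moore, J. and R. Repullo (1988). Subgame perfect implementation. *Econometrica* 56.

Oury, M. and O. Tercieux (2012). Continuous implementation. *Econometrica* 80.

Palfrey, T. and S. Srivastava (1991). Nash implementation using undominated strategies. *Econometrica* 59.

Pei, H. and B. Strulovici (2024). Robust implementation with costly information. *Review of Economic Studies*, doi:10.1093/restud/rdae016.

Sjöström, T. (1993). Implementation in perfect equilibria. *Social Choice and Welfare* 10.
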